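# A Critical Discount Factor for Local Equilibrium Finding in Random Multiplayer Markov Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when an approximate stationary Nash equilibrium of a large random multiplayer Markov game can be found locally. The game is turn-based, with $N$ states, $K$ actions, uniformly random controllers and successors, and independent Gaussian rewards. As the number of players grows, there is a sharp transition at an explicit discount factor $\gamma_c(K)$, where $\gamma_c(2)\approx0.668$ and $\gamma_c(K)\to0$ as $K\to\infty$. Below $\gamma_c$, any fixed expected NashConv is attained by inspecting a number of states per decision that is independent of $N$. Above $\gamma_c$, every planner that produces a stationary policy, possibly mixed, must inspect $\Omega(N)$ states per decision to attain a small constant expected NashConv. This bound uses no complexity assumption. Consequently, above $\gamma_c$ and with sufficiently many players, no continuous statewise learning rule based on action values has a convergence time independent of $N$, whatever its memory and schedule. This includes single-round and multi-round Divergence-Regularized Discounted Aggregation. On the infinite tree obtained as $N\to\infty$, the expected NashConv of every measurable rule of this kind stays above a fixed positive constant at every iteration.

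## 1 INTRODUCTION

Many equilibrium-learning algorithms for dynamic games place a copy of a normal-form learner at each decision point and feed it action values. Divergence-Regularized Discounted Aggregation (DRDA) (Lu et al., 2025) applies this design to multiplayer partially observable stochastic games (POSGs), including infinite-horizon Markov games (MGs), where it learns a stationary policy. Its authors ask whether discounted Follow the Regularized Leader (FTRL), or another basic action-value dynamic, can approach Nash equilibrium (NE) in this generality. Their analysis assumes finitely many decision points and leaves convergence across rounds open. For large games, one also needs to know whether the learning time can be independent of the number of states, as it is for value iteration in zero-sum MGs.

Existing negative results concern constructed games or restricted dynamics. Uncoupled dynamics face obstructions (Hart & Mas-Colell, 2003; Toonsi & Shamma, 2025), but memory and unusual schedules can overcome familiar failures (Germano & Lugosi, 2007; Shugart & Altschuler, 2025). Value iteration can cycle in general-sum MGs (Kearns et al., 2000; Zinkevich et al., 2005), and stationary equilibria are PPAD-hard in the worst case (Daskalakis et al., 2023; Jin et al., 2023). On uncountable spaces, stationary equilibria can fail to exist (Levy, 2013), as can approximate Bayesian equilibria (Simon & Tomkowicz, 2018). The last example, built on a non-amenable semigroup action, is the closest precedent for our infinite-state result. In the positive direction, Kearns et al. (2000) plan at a cost independent of the number of states, using policies that depend on the remaining time. To our knowledge, no threshold or unconditional average-case lower bound was known for local computation of stationary equilibria in random MGs.

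Our approach studies how a changed decision affects the players who move earlier. Comparing two copies of a random recursion is the method of Derrida & Pomeau (1986) for Boolean networks and of Aldous & Bandyopadhyay (2005) for recursive tree processes. Galla & Farmer (2013) observed a transition to chaos for a particular discounted dynamic in random normal-form games. To obtain a bound against all local algorithms, we prove an overlap gap property in the sense of Gamarnik & Sudan (2017) and combine it with a positive-correlation idea of Huang & Sellke (2025). A separate argument handles mixed policies.

For the random games of Definition 1, the contributions are as follows:

- Below an explicit threshold $\gamma_c$, bounded-depth backward induction reaches any fixed accuracy once the numbers of players and states are large (Theorem 1). DRDA does so in a smaller explicit range (Proposition 1).
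- Above $\gamma_c$, for all sufficiently large numbers of players, a small constant accuracy requires inspecting a constant fraction of the game per decision (Theorem 2). This order is optimal.
- In the same regime, no continuous action-value rule has a convergence time independent of the number of states. On the limiting tree, every measurable action-value rule fails to converge with positive probability (Theorem 3).

## 2 PRELIMINARIES

### 2.1 RANDOM MARKOV GAME

Fix an integer $K\ge2$ and a discount factor $\gamma\in(0,1)$.

**Definition 1.** *The **random Markov game** has players $[n]$, states $[N]$, actions $[K]$, and a uniform initial state. The **record** of a state $s$ consists of a controller $i(s)$, uniform in $[n]$; successors $\varphi(s,a)$, uniform in $[N]$; and rewards $r^j(s,a)\sim\mathcal N(0,1)$ for $j\in[n]$ and $a\in[K]$. All these variables are independent and are drawn once. At $s$, the controller chooses $a$, player $j$ receives $r^j(s,a)$, and play moves to $\varphi(s,a)$.*

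This is a fully observable POSG. In the **tree game**, the states form an infinite rooted $K$-ary tree, actions lead to children, and play starts at the root. Controllers and rewards are drawn as above.

### 2.2 BASIC CONCEPTS & NOTATIONS

**Policy & Action value.** A stationary policy $\pi$ assigns a distribution $\pi(s)\in\Delta([K])$ to each state. We write $Q^\pi(s,a)$ for the expected discounted return of the controller $i(s)$ when play starts with $(s,a)$ and then follows $\pi$. The return over the first $k$ steps is $Q_k^\pi(s,a)$.

**NashConv & Gap.** NashConv is the sum over players of their largest gains from unilateral deviation. The largest advantage at $s$ and its average are

$$g^\pi(s)=\max_aQ^\pi(s,a)-\sum_a\pi(s,a)Q^\pi(s,a),\qquad \mathrm{Gap}(\pi)=\frac1N\sum_sg^\pi(s).$$

Lemma 6 shows that $\mathrm{Gap}\le\mathrm{NashConv}$, and that $\mathbb E\,\mathrm{NashConv}\to0$ whenever $\mathbb E\,\mathrm{Gap}\to0$.

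### 2.3 ACTION-VALUE RULES & DRDA

**Definition 2.** *An **action-value rule** is a sequence of measurable maps $\Psi_t$, applied at every state:*

$$\pi_t(s)=\Psi_t\big(Q^{\pi_0}(s,\cdot),\ldots,Q^{\pi_{t-1}}(s,\cdot)\big).$$

*The rule is **continuous** if every $\Psi_t$ is continuous.*

Discrete-time DRDA starts from zero scores and a uniform base policy, and updates

$$y_{t+1}=(1-\eta)y_t+\eta\big(Q^{\pi_t}-\langle\pi_t,Q^{\pi_t}\rangle\big),\qquad \pi_{t+1}\propto\pi_{base}\exp(y_{t+1}/\epsilon)$$

at each state. It is a continuous action-value rule under any prescribed schedule of step sizes, temperatures, and replacements of $\pi_{base}$. So are optimistic, discounted, and higher-order forms of entropic FTRL.

## 3 LOCAL PLANNING & CRITICAL DISCOUNT FACTOR

### 3.1 LOCAL PLANNERS

The next definition follows the model of local computation algorithms (Rubinfeld et al., 2011).

**Definition 3.** *A **$q$-query planner** receives a state $s$, adaptively reads at most $q$ records of its choice, and outputs $\pi(s)\in\Delta([K])$. It may use unlimited computation and a random seed that is independent of the game and shared by all states.*

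A stationary NE always exists (Fink, 1964), so $N$ queries suffice. Planners also capture any fixed number of iterations of a continuous rule.

**Lemma 1.** *Let $\pi_t^{(m)}$ be the iterates of an action-value rule run with $Q_m$ in place of $Q$. Then $\pi_t^{(m)}$ is computed by a $K^{mt}$-query planner. If the rule is continuous, then for each $t$ and a uniformly random state $s$,*

$$\lim_{m\to\infty}\sup_{n,N}\mathbb E\|\pi_t(s)-\pi_t^{(m)}(s)\|_1=0.$$

### 3.2 CRITICAL DISCOUNT FACTOR

Let $X,X'$ be jointly Gaussian standard variables with correlation $1-y$, where $y\in[0,1]$. Let $M$ be the maximum of $K-1$ further independent standard Gaussians. Define

$$\kappa(y)=\Pr(X'>M\mid X>M),\qquad \kappa_j=\kappa(\gamma^{2j}),\qquad \Lambda(\gamma)=\prod_{j\ge1}\kappa_j.$$

Thus $\kappa_j$ is the probability that a best path remains best when all but its first $j$ rewards are redrawn.

**Lemma 2.** *The function $\Lambda$ decreases continuously and strictly from $1$ to $0$ on $(0,1)$. The solution $\gamma_c(K)$ of $\Lambda(\gamma)=1/2$ tends to zero as $K\to\infty$. For $K=2$, this equation is*

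$$\prod_{j\ge1}\Big(1-\frac2\pi\arcsin\frac{\gamma^j}{2}\Big)=\frac12 .$$

Numerically, $\gamma_c(2)\approx0.668$. The threshold has a branching interpretation. A changed decision removes one continuation and creates another. Each is responsible, on average, for $1-\Lambda(\gamma)$ first changes among earlier decisions. The reproduction number is therefore $2(1-\Lambda(\gamma))$.

## 4 THEORETICAL ANALYSIS

Expectations include the draw of the game. Auxiliary estimates are in Appendix A, and the proofs of the results stated in the main text are in Appendix B.

### 4.1 EQUILIBRIUM FINDING BELOW THE THRESHOLD

Backward induction starts from $V_0=0$ and sets

$$a_k(s)\in\arg\max_a\{r^{i(s)}(s,a)+\gamma V_{k-1}^{i(s)}(\varphi(s,a))\},$$

$$V_k^j(s)=r^j(s,a_k(s))+\gamma V_{k-1}^j(\varphi(s,a_k(s))).$$

We use $a_k$ as a stationary policy. Computing $a_k(s)$ takes at most $K^k$ queries.

**Theorem 1.** *If $\gamma<\gamma_c(K)$, then for every $\delta>0$ there are $k$ and $n_0$ such that $\mathbb E\,\mathrm{NashConv}(a_k)\le\delta$ whenever $n,N\ge n_0$.*

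**Proposition 1.** *Suppose $2\sum_{j\ge1}(1-\kappa_j)<1$. For every $\delta>0$ there are $t$, $\epsilon>0$, and $n_0$ such that single-round DRDA with $\eta=1$ satisfies $\mathbb E\,\mathrm{NashConv}(\pi_t)\le\delta$ whenever $n,N\ge n_0$.*

For $K=2$, the condition of Proposition 1 holds up to $\gamma\approx0.609$.

### 4.2 A LINEAR LOWER BOUND ABOVE THE THRESHOLD

**Theorem 2.** *If $\gamma>\gamma_c(K)$, there is $c=c(\gamma,K)>0$ with the following property. For all $n,N\ge1/c$, every planner with at most $cN$ queries satisfies*

$$\mathbb E\,\mathrm{NashConv}(\pi)\ge\mathbb E\,\mathrm{Gap}(\pi)\ge c.$$

The proof compares equilibria of two games whose rewards differ on a fraction $\alpha$ of the states. We first describe this comparison at a single state.

For a probability measure $\nu$ on $\mathcal Z=[K]^2\times[0,1]$, let $d(\nu)$ be the probability that its two action coordinates differ. The last coordinate represents one minus the correlation of two returns. Define $T_\alpha\nu$ by this experiment:

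1. Draw $e\in\{0,1\}$ with $\Pr(e=0)=\alpha$. Independently draw $x_1,\ldots,x_K$ from the last marginal of $\nu$. Put $y_a=(1-\gamma^2)(1-e)+\gamma^2x_a$.
2. Draw independent standard Gaussian pairs $(X_a,X_a')$ with correlations $1-y_a$. Let $a_*$ and $a_*'$ maximize $X$ and $X'$.
3. Output $(a_*,a_*',y_{a_*})$ if $a_*=a_*'$, and $(a_*,a_*',1)$ otherwise.

**Lemma 3.** *If $\gamma>\gamma_c(K)$, there is $b\in(0,1/4)$ such that no solution of $\nu=T_\alpha\nu$ has $0<d(\nu)+\alpha\le2b$.*

Let $B_k(s)$ be the set of states reachable from $s$ in fewer than $k$ steps. Call $s$ **clean** if distinct action sequences of length less than $k$ lead from $s$ to distinct states, and $B_k(s)\cap B_k(u)=\emptyset$ for every $u\ne s$ with $i(u)=i(s)$. A deterministic policy $\sigma$ **satisfies** $s$ if $\sigma(s)$ maximizes $Q_k^\sigma(s,\cdot)$. Both notions depend on $k$. Let $\mathrm{dist}(\sigma,\sigma')$ be the fraction of states where two deterministic policies differ.

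**Lemma 4** (Overlap gap)**.** *Let $\gamma>\gamma_c(K)$. There is $\Delta>0$ such that the following holds for every sufficiently large $k$, all $N\ge N_0(k)$, all $n$, and all $S\subseteq[N]$. Obtain $G'$ from the random game $G$ by redrawing the rewards at the states in $S$. With probability at least $1-e^{-\Delta^2N/4}$, there is no pair $\sigma,\sigma'$ such that*

$$b\le\mathrm{dist}(\sigma,\sigma')+|S|/N\le2b$$

*and all but at most $3N/k^2$ states are clean, satisfied by $\sigma$ in $G$, and satisfied by $\sigma'$ in $G'$.*

Mixed policies need another argument, because a state could randomize to make an earlier controller indifferent. A planner with few queries rarely finds that earlier state.

**Lemma 5** (Purification)**.** *Consider deterministic planners with $N\to\infty$, $q/N\to0$, and $\mathbb E\,\mathrm{Gap}(\pi)\to0$. Let $\sigma(s)$ be the first most probable action of $\pi(s)$. For each fixed $k$ and a uniformly random state $s$,*

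$$\limsup\Pr(\sigma\text{ does not satisfy }s)\le C\sqrt{(k+1)\gamma^k},$$

*where $C$ depends only on $\gamma$ and $K$.*

To prove Theorem 2, we redraw rewards one state at a time. A planner with few queries usually changes little at each step, so it must cross the interval excluded by Lemma 4.

### 4.3 CONSEQUENCES FOR LEARNING DYNAMICS

A **factor policy** in the tree game applies one measurable function to the subtree at each vertex. The subtree may also carry independent uniform random seeds. By induction, every iterate of an action-value rule is a factor policy.

**Theorem 3.** *Let $\gamma>\gamma_c(K)$, take $c$ from Theorem 2, and fix $n\ge1/c$.*

1. *For every continuous action-value rule and every $t$, $\ \liminf_{N\to\infty}\mathbb E\,\mathrm{NashConv}(\pi_t)\ge c$.*
2. *Every factor policy in the tree game has expected NashConv at least $c$.*
3. *For every action-value rule in the tree game, $\limsup_{t\to\infty}\mathrm{NashConv}(\pi_t)\ge c$ with positive probability.*

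The constant is the same for all rules and all iterations. In particular, no game-independent choice of weights, temperatures, or base-policy updates makes DRDA converge in all countable-state MGs.

## 5 CONCLUSION

In random MGs with many players, the local cost of a sufficiently accurate stationary equilibrium jumps from constant (Theorem 1) to linear in the number of states (Theorem 2) at an explicit discount factor. Above this value, changing the action-value rule cannot give convergence that is uniform in the size of the game (Theorem 3). For any fixed discount factor, this regime contains all sufficiently large action sets, provided there are enough players.

**Limitation & Future work.** The threshold is sharp in the many-player limit. The two-player case and the critical value itself are not resolved. The lower bounds concern stationary policies, and they do not exclude eventual convergence in a fixed finite game or efficient algorithms that read the whole game. It is also open whether some schedule lets DRDA succeed throughout $\gamma<\gamma_c$.

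## A AUXILIARY RESULTS

Unless specified otherwise, $s$ is uniform and independent of the game. Constants $C$ depend only on $\gamma,K$, and constants $C_k$ may also depend on $k$. Let $M_t(s)$ be the largest $|r^{i(s)}(u,a)|$ over actions $a$ and states $u$ reachable from $s$ in exactly $t$ steps. Put $W_k(s)=\sum_{t\ge k}\gamma^tM_t(s)$.

**Lemma 6.** *The following hold uniformly in $n,N$. Policies may depend on the game.*

*(a) For $k\le m\le\infty$, $|Q_m^\pi(s,a)-Q_k^\pi(s,a)|\le W_k(s)$. Moreover, $g^\pi\le2W_0$ and $\|W_k(s)\|_{L^4}\le C(k+1)\gamma^k$.*

*(b) For distinct states $u,u'$, with probability at least $1-C_k/N$, all walks of length less than $k$ from them have distinct endpoints. For every random $f:[N]\to[0,\infty)$,*

$$\mathbb E\sum_{u\in B_k(s)}f(u)\le C_k\big(\mathbb Ef(s)^2\big)^{1/2}.$$

*(c) If $\mathbb E\|\pi(s)-\pi'(s)\|_1\to0$, then $Q_k^\pi(s,\cdot)-Q_k^{\pi'}(s,\cdot)\to0$ in probability for each fixed $k\le\infty$, and $\mathbb E|g^\pi(s)-g^{\pi'}(s)|\to0$.*

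*(d) $\mathrm{Gap}\le\mathrm{NashConv}$. If $\mathbb E\,\mathrm{Gap}\to0$, then $\mathbb E\,\mathrm{NashConv}\to0$.*

*Proof.* (a) The first two bounds follow from the definitions. Given the successors and controllers, $M_t$ is a maximum of at most $K^{t+1}$ absolute standard Gaussians. Hence $\|M_t\|_{L^4}\le C\sqrt{t+1}$. Sum over $t$.

(b) Reveal the walks one edge at a time. There are at most $2K^k$ edges, and each hits a previously seen state with probability at most $2K^k/N$. Let $m(u)=|\{v:u\in B_k(v)\}|$. The collision bound gives

$$\mathbb E\sum_um(u)^2=\mathbb E\sum_{v,v'}|B_k(v)\cap B_k(v')|\le C_kN.$$

Apply Cauchy–Schwarz to $N^{-1}\mathbb E\sum_um(u)f(u)$.

(c) For finite $k$, coupling the trajectories bounds the difference by

$$kW_0(s)\sum_{u\in B_k(s)}\|\pi(u)-\pi'(u)\|_1.$$

This tends to zero in probability by (b). Part (a) extends the conclusion to $k=\infty$ and gives uniform integrability of the gaps.

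(d) By the policy-difference identity, a deviator's gain is the expected discounted sum of its advantages at the states it controls. Choosing greedy actions makes every term nonnegative. Keeping the first term and summing over players gives $\mathrm{Gap}\le\mathrm{NashConv}$.

For the converse, couple each player's deviation with a common trajectory of $\pi$ until that player first moves. At most $t+1$ players have moved on the common trajectory by time $t$. Therefore

$$\mathbb E\,\mathrm{NashConv}(\pi)\le\sum_{t\ge0}\gamma^t(t+1)\,\mathbb E\max_{u\in B_{t+1}(s)}g^\pi(u).$$

Each expectation on the right is at most $C(t+1)$, by the Gaussian maximal inequality as in (a). If $\mathbb Eg^\pi(s)\to0$, then $\mathbb Eg^\pi(s)^2\to0$ by (a), so each expectation tends to zero by (b). Dominated convergence completes the proof. $\square$

**Passing to trees.** The **ideal tree** is the tree game with a different player at every vertex. Parts (a) and (c), and the proof of Lemma 1 below, also apply to factor policies at the root of either tree, since all subtrees have the same law.

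For fixed $n$ and $N\to\infty$, part (b) couples any fixed-depth neighborhood of $s$ with that of the root of the tree game, with probability tending to one. If also $n\to\infty$, its controllers are distinct with probability tending to one. Truncating action values by (a) then gives the following **transfer principle**. For a factor policy of bounded depth, applied to the finite game by unfolding walks, $\mathbb E\,\mathrm{Gap}$ converges to $\mathbb Eg(\mathrm{root})$. The limit is taken in the tree game when $n$ is fixed and in the ideal tree when $n\to\infty$.

**Changing one return.** Suppose that one of $K$ independent standard Gaussians is replaced by a copy with correlation $1-y$. By the definition of $\kappa$ and symmetry,

$$\Pr(\text{it is largest both times})=\frac{\kappa(y)}K,\qquad \Pr(\text{the maximizer changes})=\frac{2(1-\kappa(y))}K. \tag{1}$$

On a tree, the normalized returns of two fixed infinite paths with exactly $j$ common initial edges have correlation $1-\gamma^{2j}$.

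## B OMITTED PROOFS

### B.1 PROOF OF LEMMA 1

Each iteration increases the radius of dependence by at most $m-1$, which gives the query bound. For the approximation, induct on $t$. For $j<t$ and $k\le m$,

$$|Q^{\pi_j}-Q_m^{\pi_j^{(m)}}|\le|Q_k^{\pi_j}-Q_k^{\pi_j^{(m)}}|+2W_k .$$

Let $m\to\infty$ and then $k\to\infty$. By the induction hypothesis and Lemma 6(a,c), the two inputs to $\Psi_t$ approach each other in probability, uniformly in $n,N$. Their entries are bounded by the uniformly tight variable $W_0(s)$. Since $\Psi_t$ is bounded and uniformly continuous on compact sets, the outputs approach each other in $L^1$. $\square$

### B.2 PROOF OF LEMMA 2

We have $\kappa(y)=K\Pr(\min(X,X')>M)$. A bivariate Gaussian orthant probability is continuous and strictly increasing in the correlation. Thus $\kappa$ decreases continuously and strictly from $\kappa(0)=1$ to $\kappa(1)=2/(K+1)$. Since $M$ has a bounded density,

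$$1-\kappa(y)\le C\,\mathbb E|X-X'|\le C\sqrt y.$$

The product therefore converges locally uniformly on $[0,1)$ to a positive limit. Its stated properties follow.

Conditional on $X>M$, the variables $X$ and $M$ are the two largest of $K$ Gaussians. Both are $(1+o(1))\sqrt{2\log K}$ in probability, while $X'=(1-y)X+O_{\Pr}(1)$. Hence $\kappa(y)\to0$ for fixed $y>0$, and $\gamma_c(K)\to0$.

For $K=2$, the variables $X-M$ and $X'-M$ have correlation $1-y/2$. Consequently,

$$\kappa(y)=1-\frac{\arccos(1-y/2)}\pi=1-\frac2\pi\arcsin\frac{\sqrt y}2.\qquad\square$$

### B.3 PROOF OF THEOREM 1

Work on the ideal tree, and write $va$ for the child of $v$ under action $a$. Let $p_0(v)$ be the path that always takes action $1$. Let $p_k(v)$ take $a_k(v)$ and then follow $p_{k-1}$ from the resulting child.

The paths $p_k(va)$ are determined by the rewards of controllers below $v$. They are therefore independent of the rewards of the controller of $v$. That controller obtains $p_{k+1}(v)$ by maximizing its $(k+1)$-step return over the paths $(a,p_k(va))$. Given the paths, these returns are independent Gaussians of variance at least one, and the omitted tails are independent Gaussians of standard deviation $O(\gamma^k)$. Using full returns changes the choice with probability $O(\gamma^k)$.

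Define

$$h(L)=1-\prod_{j>L}\kappa_j,\qquad h(\infty)=0,\qquad\kappa_\infty=1.$$

Assign distance $h(L)$ to paths with exactly $L$ common initial edges. This is an ultrametric because $h$ is decreasing.

Suppose one child's continuation is replaced by a path sharing $L$ edges with it. By (1), the expected distance between the two paths chosen at $v$ under full returns is

$$\frac{\kappa_{L+1}h(L+1)+2(1-\kappa_{L+1})h(0)}K=\frac{h(L)-(2\Lambda(\gamma)-1)(1-\kappa_{L+1})}K.$$

Here we used $h(L)=1-\kappa_{L+1}+\kappa_{L+1}h(L+1)$ and $h(0)=1-\Lambda(\gamma)$.

Let $L_k$ be the number of common initial edges of $p_k(v)$ and $p_{k+1}(v)$. Replace the $K$ continuations one at a time and apply the triangle inequality:

$$\mathbb Eh(L_{k+1})\le\mathbb Eh(L_k)-(2\Lambda(\gamma)-1)(1-\kappa_1)\Pr(L_k=0)+O(\gamma^k).$$

Since $\Lambda(\gamma)>1/2$, summing gives $\sum_k\Pr(L_k=0)<\infty$. By Borel–Cantelli, almost surely $a_k(v)$ is eventually equal to some $a_\infty(v)$ at every vertex.

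The tail bound in Lemma 6(a) now shows that both the values maximized by $a_k(v)$ and the values $Q^{a_k}(v,\cdot)$ converge to $Q^{a_\infty}(v,\cdot)$. Thus $g^{a_k}(v)\to0$ almost surely, and in $L^1$ by domination. The transfer principle and Lemma 6(d) give the theorem. $\square$

### B.4 PROOF OF PROPOSITION 1

On the ideal tree, first consider policy iteration: $\pi_0$ is uniform, and $\pi_{t+1}$ is greedy for $Q^{\pi_t}$. Conditional on the rewards of all controllers below $v$, the values $Q^{\pi_t}(v,a)$ are independent centered Gaussians of equal variance. Hence $\pi_{t+1}(v)$ is uniform and independent of those rewards.

For $t\ge1$, put $z_t=\Pr(\pi_t(v)\ne\pi_{t+1}(v))$. By this independence, the vertex reached after $L$ steps of $\pi_t$ is a disagreement with probability $z_t$. The first disagreement therefore occurs there with probability at most $z_t$. Changing the children's continuations one at a time and using (1) gives

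$$z_{t+1}\le2\sum_{L\ge0}(1-\kappa_{L+1})\,z_t.$$

So $z_t\to0$. The gap at $v$ vanishes when $\pi_t(v)=\pi_{t+1}(v)$, and Lemma 6(a) yields $\mathbb Eg^{\pi_t}(v)\to0$.

Ties have probability zero. By induction on $t$ and Lemma 6(c), the iterates of DRDA with $\eta=1$ converge in $L^1$ to these policies as $\epsilon\to0$. Choose $t$ large and then $\epsilon$ small. Lemma 1, the transfer principle, and Lemma 6(c,d) finish the proof. $\square$

### B.5 PROOF OF LEMMA 3

Otherwise, there is a sequence of fixed points with $0<d+\alpha\to0$, where $d=d(\nu)$. Let $F(y_1,\ldots,y_K)$ be the conditional probability that the two maximizers differ. It is continuous and vanishes only at zero. Since $d=\mathbb EF$, every $y_a$, and hence every $x_a$, tends to zero in probability. Also $d>0$, because $d=0$ would force $y_a=0$ almost surely and then $\alpha=0$.

Put $m_L=\nu(x=\gamma^{2L})$. A disagreement outputs $x=1$, so $m_0\ge d$. The output is $\gamma^{2L+2}$ whenever $e=1$, some $x_a$ equals $\gamma^{2L}$, and both maximizers equal $a$. The other $x$'s are independent of $x_a$ and tend to zero in probability. For each fixed $L$, (1) therefore gives

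$$m_{L+1}\ge(\kappa_{L+1}-o(1))m_L.$$

Fix $J$. The events

$$e=1,\qquad x_a=\gamma^{2L},\qquad x_{a'}<\gamma^{2J}\ \text{ for all }a'\ne a$$

are disjoint over $a\in[K]$ and $0\le L\le J$. Applying (1) on these events gives

$$d\ge\sum_{L=0}^J\big(2(1-\kappa_{L+1})-o(1)\big)m_L.$$

Divide by $d$ and pass to the limit:

$$1\ge2\sum_{L=0}^J(1-\kappa_{L+1})\prod_{j=1}^L\kappa_j=2\Big(1-\prod_{j=1}^{J+1}\kappa_j\Big).$$

Letting $J\to\infty$ gives $\Lambda(\gamma)\ge1/2$, a contradiction. $\square$

### B.6 PROOF OF LEMMA 4

**A uniform separation.** Give $\mathcal Z$ the metric that equals $1$ when the action pairs differ and $|x-x'|$ otherwise. The map $(\nu,\alpha)\mapsto T_\alpha\nu$ is weakly continuous. By Lemma 3 and compactness, the Wasserstein distance between $\nu$ and $T_\alpha\nu$ is at least some $\Delta>0$ whenever $b\le d(\nu)+\alpha\le2b$. By Kantorovich–Rubinstein duality, each such pair has a $1$-Lipschitz function $\psi:\mathcal Z\to[0,1]$ with

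$$\Big|\int\psi\,d\nu-\int\psi\,dT_\alpha\nu\Big|\ge\Delta. \tag{2}$$

**Labels.** Put $\alpha=|S|/N$ and $e(s)=\mathbf 1\{s\notin S\}$. For $w\in\{0,1\}^k$, let $e\cdot w$ be the word obtained by prepending $e$ and deleting the last letter. Given $\sigma,\sigma'$, define words by

$$w(s)=\begin{cases}e(s)\cdot w(\varphi(s,\sigma(s))),&\sigma(s)=\sigma'(s),\\ 0^k,&\sigma(s)\ne\sigma'(s).\end{cases} \tag{3}$$

This determines the words uniquely, one letter at a time. For $0\le t<k$, the letter $w_t(s)$ equals $1$ exactly when the two policies agree through step $t$ of the path from $s$ and the reward at that step was not redrawn. The label of $s$ is $(\sigma(s),\sigma'(s),w(s))$. There are $D=K^22^k$ possible labels.

Condition on the successors and controllers, and fix $\sigma,\sigma'$. At a clean state $s$, the $K$ pairs formed by $Q_k^\sigma(s,a)$ in $G$ and $Q_k^{\sigma'}(s,a)$ in $G'$ are independent centered Gaussian pairs. Their variances and covariances are

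$$\sum_{t<k}\gamma^{2t}\qquad\text{and}\qquad\sum_{t<k}\gamma^{2t}\big(e(s)\cdot w(\varphi(s,a))\big)_t, \tag{4}$$

respectively. Different clean states use disjoint reward variables, so their pairs are independent.

Given $e$ and successor words $w^1,\ldots,w^K$, draw pairs according to (4), take their two maximizers, and form a word by (3). Denote the law of the resulting label by $P_e(\cdot\mid w^1,\ldots,w^K)$.

**Counting.** Fix a set $X$ of $\lfloor3N/k^2\rfloor$ exceptional states and a labeling $\lambda$ of all states, with empirical law $\rho$. Consider the event that (3) holds everywhere and every state outside $X$ is clean and satisfied by both policies. Given the successors and controllers, this event has probability at most

$$\prod_{s\notin X}P_{e(s)}\big(\lambda(s)\mid w(\varphi(s,1)),\ldots,w(\varphi(s,K))\big).$$

Since $\lambda$ is fixed, each factor depends only on the successors of its own state. These are independent and uniform. The unconditional probability is thus at most

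$$\prod_{s\notin X}\mu_{e(s)}(\lambda(s)), \tag{5}$$

where $\mu_e$ averages $P_e$ over independent words drawn from $\rho$.

Map labels into $\mathcal Z$ by replacing $w$ with $x(w)=1-(1-\gamma^2)\sum_tw_t\gamma^{2t}$, and let $\nu$ be the image of $\rho$. Then

$$x(e\cdot w)=(1-\gamma^2)(1-e)+\gamma^2x(w)+O(\gamma^{2k}),$$

and the correlation in (4) is $1-x(e\cdot w)+O(\gamma^{2k})$. The joint law of the maximizers is uniformly continuous in the correlations. Hence, for large $k$, the image of $\alpha\mu_0+(1-\alpha)\mu_1$ is within Wasserstein distance $\Delta/4$ of $T_\alpha\nu$, uniformly in $\rho$ and $\alpha$. Also take $k$ large enough that $3/k^2\le\Delta/4$.

Suppose $b\le d(\nu)+\alpha\le2b$. Fix the labels on $X$ and sum (5) over all completions with empirical law $\rho$. The sum is the probability that independent labels, drawn from $\mu_{e(s)}$ outside $X$, form such a completion. Draw independent labels on $X$ as well. On that event, the average of $\psi$ over all $N$ drawn labels is within $\Delta/4$ of $\int\psi\,d\nu$. By (2), it differs from its expectation by at least $\Delta/2$. Hoeffding's inequality bounds the probability by $2e^{-\Delta^2N/2}$.

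A union bound over $\rho$, $X$, and the labels on $X$ gives the total

$$(N+1)^D\binom N{\lfloor3N/k^2\rfloor}D^{3N/k^2}\cdot2e^{-\Delta^2N/2}.$$

Since $\log D=O(k)$, this is at most $e^{-\Delta^2N/4}$ for large $k$ and then large $N$. $\square$

### B.7 PROOF OF LEMMA 5

**Later states rarely query $s$.** Fix an action sequence of length $j$, where $1\le j<k$, and let $s=u_0,\ldots,u_j$ be its walk. The walk repeats a state with probability at most $k^2/N$.

Fix distinct values of $u_0,\ldots,u_j$, and put $U=\{u_0,\ldots,u_{j-1}\}$. Whether the planner started at $u_j$ ever queries $U$ is determined by the records outside $U$. Whether the walk takes these values is determined by $s$ and the records inside $U$, and this has probability $N^{-j-1}$. The two events are independent. Summing over the values shows that the walk has no repetition and the planner at $u_j$ queries $U$ with probability at most $jq/N$.

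Let $E$ be the event that no walk of length $1,\ldots,k-1$ returns to $s$, and that no planner run started at an endpoint of such a walk queries $s$. Then

$$\Pr(E^c)\le C_k(q+1)/N\to0.$$

**Action values are separated.** The event $E$ does not depend on the rewards in the record of $s$. On $E$, neither does $Q_k^\pi(s,a)-r^{i(s)}(s,a)$. Write $\mathrm{sep}(Q)=\min_{a\ne a'}|Q_a-Q_{a'}|$. The bound on the Gaussian density gives

$$\Pr\big(\mathrm{sep}(Q_k^\pi(s,\cdot))\le\theta\big)\le K^2\theta+o(1). \tag{6}$$

This holds for every fixed $k$. Taking $k$ large and using Lemma 6(a), we obtain

$$\limsup\Pr\big(\mathrm{sep}(Q^\pi(s,\cdot))\le\theta\big)\le2K^2\theta.$$

**Rounding.** If $a^*$ maximizes $Q^\pi(s,\cdot)$, then

$$g^\pi(s)\ge\mathrm{sep}(Q^\pi(s,\cdot))\,(1-\pi(s,a^*)).$$

Thus $\pi(s,a^*)\to1$ in probability. It follows that $\sigma(s)=a^*$ with probability tending to one and that $\mathbb E\|\pi(s)-\sigma(s)\|_1\to0$. By Lemma 6(c), $Q_k^\sigma(s,\cdot)-Q_k^\pi(s,\cdot)\to0$ in probability.

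Suppose that $\mathrm{sep}(Q_k^\pi)>4\theta$, $W_k\le\theta$, and $\|Q_k^\sigma-Q_k^\pi\|_\infty\le\theta$ at $s$. Then $Q^\pi$, $Q_k^\pi$, and $Q_k^\sigma$ have the same maximizer there. By (6) and Markov's inequality,

$$\limsup\Pr(\sigma\text{ does not satisfy }s)\le4K^2\theta+C(k+1)\gamma^k/\theta.$$

Take $\theta=\sqrt{(k+1)\gamma^k}$. $\square$

### B.8 PROOF OF THEOREM 2

If no such $c$ exists, there is a sequence of planners with

$$n,N\to\infty,\qquad q/N\to0,\qquad\mathbb E\,\mathrm{Gap}\to0.$$

By fixing the seeds, we may assume that the planners are deterministic. Let $\sigma_G$ be the rounded policy of Lemma 5 in game $G$. Choose $\beta\in(0,1)$ with

$$(1-\beta)^2>\max\{e^{-\Delta^2/4},e^{-1/8}\}.$$

Call $G$ *good* if at most $N/k^2$ states are unclean and at most $N/k^2$ are not satisfied by $\sigma_G$. By Lemma 6(b) and independence of the controllers, a state is unclean with probability at most $C_k(1/N+1/n)$. Lemma 5 and Markov's inequality give

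$$\limsup\Pr(G\text{ is not good})\le Ck^2\sqrt{(k+1)\gamma^k}.$$

Fix $k$ large enough for Lemma 4 and for this bound to be less than $\beta/4$.

Draw $G_0$ from the random model. Obtain $G_{j+1}$ from $G_j$ by redrawing all rewards at one independently and uniformly chosen state. This Markov chain is stationary and reversible. Call a step *good* if both endpoints are good and their rounded policies have distance at most $b/2$.

A planner run queries the redrawn state with probability at most $q/N$, and otherwise its output is unchanged. The distance therefore exceeds $b/2$ with probability at most $2q/(bN)$. Far enough along the sequence, a step is good with probability at least $1-\beta$.

Define

$$(\mathcal Af)(G)=\mathbb E\big[\mathbf 1\{\text{the step is good}\}f(G_1)\mid G_0=G\big].$$

By reversibility, $\mathcal A$ is a self-adjoint contraction on $L^2$. The spectral theorem and Jensen's inequality give

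$$\Pr(\text{the first }2N\text{ steps are good})=\langle1,\mathcal A^{2N}1\rangle\ge\langle1,\mathcal A1\rangle^{2N}\ge(1-\beta)^{2N}. \tag{7}$$

Let $S_j$ be the set of states redrawn in the first $j$ steps, and put

$$R_j=\mathrm{dist}(\sigma_{G_0},\sigma_{G_j})+|S_j|/N.$$

We have $R_0=0$ and $\mathbb E|S_{2N}|\ge(1-e^{-2})N$. The bounded-differences inequality gives $|S_{2N}|\ge N/2$ except with probability at most $e^{-N/8}$. For large $N$, a good step increases $R_j$ by at most $b/2+1/N\le b$. Hence, if all steps are good and $|S_{2N}|\ge N/2$, some $R_j$ lies in $[b,2b]$.

Conditional on the chosen states, $(G_0,G_j)$ has the law in Lemma 4 with $S=S_j$. When both games are good, their policies have at most $3N/k^2$ exceptional states in total. Consequently,

$$\Pr(\text{the first }2N\text{ steps are good})\le2Ne^{-\Delta^2N/4}+e^{-N/8}.$$

This contradicts (7) for large $N$. The bound for NashConv follows from Lemma 6(d). $\square$

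### B.9 PROOF OF THEOREM 3

For the first claim, fix $t$ and $m$. Theorem 2 applies to $\pi_t^{(m)}$ for all sufficiently large $N$. Let $N\to\infty$ and then $m\to\infty$, using Lemma 1 and Lemma 6(c,d).

For the second claim, let $\pi$ be a factor policy. Define $\pi^{[m]}(v)$ as the conditional expectation of $\pi(v)$ given the first $m$ levels of its subtree. This is a factor policy of bounded depth. It defines a planner with a bounded number of queries in the finite game, with the shared seed supplying the seeds of individual states. Theorem 2 and the transfer principle give

$$\mathbb Eg^{\pi^{[m]}}(\mathrm{root})\ge c.$$

Martingale convergence and Lemma 6(c) give $\mathbb Eg^\pi(\mathrm{root})\ge c$. The controller of the root gains $g^\pi(\mathrm{root})$ by changing only its first action, so the same bound holds for NashConv.

Finally, all the variables $g^{\pi_t}(\mathrm{root})$ are dominated by the integrable variable $2W_0(\mathrm{root})$. The reverse Fatou lemma gives

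$$\mathbb E\limsup_{t\to\infty}g^{\pi_t}(\mathrm{root})\ge c.$$

An integrable variable with mean at least $c$ is at least $c$ with positive probability, which proves the third claim. $\square$
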